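# Dose Levels Determine the Minimax Rate for Treatment Effects Under Bounded Latent Heterogeneity and Symmetric Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients with the same recorded effect modifiers need not respond equally to a drug. We determine the cost of this variation in the sparse, Lipschitz varying-coefficient model of Qiu et al. (2026), with sub-Gaussian confounders and $d$ modifiers. The outcome error is symmetric with a finite moment of order $q\in(0,2]$, and we add a bounded, centered, conditionally independent individual effect. Suppose that a placebo and $J$ active doses are assigned with $k$-sparse linear propensities in $p$ confounders, with overlap, and that $k\log p\le n^{1/\max(J,2)}$. The pointwise minimax rate for the mean effect is then
$$n^{-1/(d+1/\gamma_J)},\qquad \gamma_J=\frac{2J+q}{4J+2+q}.$$
For $q<2$, every additional dose improves the exponent, although the response is linear in the dose, and no finite number of doses restores the finite-variance rate. Without individual effects, we show that $\gamma_1$ is the exact exponent for outcome regressions that do not use the treatment. It improves the exponent $(q-1)/q$ of Qiu et al. and exceeds $1/3$ for every $q>0$. Finally, in a randomized trial with individual effects, no covariates and $q<2$, the minimax rate is $n^{-1/2}(\log n/\log\log n)^{1-q/2}$ for every $J$.

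## 1 Introduction

Estimating heterogeneous treatment effects (HTEs) from clinical data often requires both high-dimensional adjustment and protection against extreme outcomes. Qiu, Wang, Song, Wang and Tang (2026) meet both needs in a study of donepezil dosage in Alzheimer's disease. Their Orthogonal Huber Random Forest (OHRF) places a Huber score inside double machine learning (Chernozhukov et al., 2018; Oprescu et al., 2019). Their theory requires a symmetric outcome error with a moment of order $q=1+\tau$, where $\tau>1/3$.

In this model, symmetric heavy-tailed noise is easily mixed with skewed light-tailed noise. First, the residual of the outcome regression contains the treatment residual, which may be skewed. Second, if the modifiers explain only part of a patient's response, the remainder enters the error, multiplied by the dose. A minority of strong responders is enough to make it skewed.

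Existing theory describes two extremes. Under a moment condition alone, the optimal exponent is $(q-1)/q$ for $1<q\le2$ (Sun et al., 2020; Tajdini et al., 2026). Under exact symmetry, light-tailed rates return (Huber, 1964; Fan et al., 2024; Peng et al., 2026), and robust orthogonal scores are available (Čížek and Čížková, 2026). For experiments with thick-tailed outcomes, Athey et al. (2023) obtain root-$n$ estimators from a parametric relation between the outcome laws of the two arms. For random coefficient models, Hermann and Holzmann (2021) relate the number of regressor values to the identification of moments. To our knowledge, minimax rates for the mixed error structure above have not been determined.

In this paper, we give matching upper and lower bounds for three problems, under the assumptions of Section 3.

1. For outcome regressions that do not use the treatment, the exponent $\tau/(1+\tau)$ of Qiu et al. improves to $(3+\tau)/(7+\tau)$ and no further (Theorem 1). The new exponent always exceeds $1/4$, so the first stage no longer needs $\tau>1/3$.
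2. With bounded individual effects and sufficiently sparse confounding, the same exponent governs the treatment effect. A placebo and $J$ active doses raise it to $\gamma_J$ (Theorem 2).
3. In a randomized trial with individual effects and no covariates, the polynomial loss disappears. For $q<2$, an exact logarithmic loss remains (Theorem 3).

We also show that the ordinary Huber score misses the exponent $\gamma_1$ when $q<2$, for every nonrandom threshold of size at least one.

Several tools are borrowed. Smoothed Huber scores appear in Hampel et al. (2011), our dose contrast is a Richardson extrapolation, and our Lasso analysis follows the localized approach of Sun et al. (2020). Hiding random labels in a fine partition follows Ritov and Bickel (1990) and Robins and Ritov (1997). Theorem 3 uses the phase-function idea of Delaigle and Hall (2016) and moment matching in the spirit of Lepski et al. (1999). The main new ingredient is an exact convolution identity. It moves all evidence of a mean effect into the tails of the noise, at all doses simultaneously.

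Section 2 describes the model and estimators, Section 3 states the theorems, and Section 4 treats the ordinary Huber score. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Model setup and motivation

We observe $n$ independent copies of $(Y,T,X,W)$, where
$$Y=\{\theta_0(X)+\xi\}T+\beta_0(X)^\top W+\epsilon,\qquad T=\ell_0(X)^\top W+\eta. \tag{1}$$
The treatment $T$ is scalar, $X\in[0,1]^d$, and $W\in\mathbb R^p$ with $p\ge3$. The case $d=0$ means that the coefficients are constant. The individual effect $\xi$ is unobserved, and $\xi=0$ gives the model of Qiu et al. The target is $\theta_0(x)$ at a given point $x$.

With $\nu_0=\beta_0+\theta_0\ell_0$, the outcome regression is
$$Y=\nu_0(X)^\top W+\epsilon+\{\theta_0(X)\eta+\xi T\}. \tag{2}$$
The term in braces may be skewed even when $\xi=0$.

Let $k\ge1$ be the nuisance sparsity and $q\in(0,2]$ the moment order of $\epsilon$. Write
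$$m=k\log p,\qquad \frac1{\gamma_J}=2+\frac{2-q}{2J+q},\qquad a_J=\frac1{d+1/\gamma_J},\qquad a_\infty=\frac1{d+2}.$$

### 2.2 Smoothed Huber score function

Fix an odd $C^\infty$ function $\phi$ with $0\le\phi'\le1$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. Set $\phi_\delta(u)=\delta\phi(u/\delta)$ and $\rho_\delta(u)=\int_0^u\phi_\delta$.

After averaging over symmetric noise, this score is odd, and its Taylor coefficient of order $2j+1\ge3$ is $O(\delta^{-2j-q})$ (Lemma S.4). Skewness therefore causes a bias of order $\delta^{-2-q}$, while the variance is of order at most $\delta^{2-q}$.

At dose $t$, the successive bias terms are proportional to $t^3,t^5,\dots$, so several doses can cancel them. For doses $0=t_0<t_1<\dots<t_J$, let $c_0,\dots,c_J$ solve
$$\sum_{j=0}^Jc_j=0,\qquad \sum_{j=1}^Jc_jt_j=1,\qquad \sum_{j=1}^Jc_jt_j^{2i+1}=0\quad(1\le i<J). \tag{3}$$
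The last $J$ equations form a Vandermonde system in $t_1^2,\dots,t_J^2$, so there is exactly one solution.

### 2.3 Two-stage robust HTE estimation

Split the sample into halves $\mathcal D_1$ and $\mathcal D_2$. Let $\mathbb A_{s,r}$ denote the average over the observations in $\mathcal D_s$ with $\|X_i-x\|\le r$. Below, $\delta_0$ and $C_0$ are sufficiently large constants.

**Nuisance estimation.** For a response $Z$ and regressors $V$, solve the convex program
$$\widehat v\in\arg\min_v\ \mathbb A_{1,r}\,\rho_\delta(Z-v^\top V)+\lambda\|v\|_1,\qquad \lambda=C_0r/\sqrt k. \tag{4}$$

| Estimator | $Z$ | $V$ | $r$ | $\delta$ |
|---|---|---|---|---|
| $\widehat\nu$ | $Y$ | $W$ | $(m/n)^{a_1}$ | $\delta_0r^{-1/(2+q)}$ |
| $\widehat\ell$ | $T$ | $W$ | $(m/n)^{a_\infty}$ | $\delta_0r^{-1/4}$ |
| $\widehat\ell^{(j)}$ | $I(T=t_j)$ | $W$ | $(m/n)^{a_\infty}$ | $\delta_0r^{-1/4}$ |
| $\widehat\beta$ | $I(T=0)Y$ | $I(T=0)W$ | $(m/n)^{a_\infty}$ | $\delta_0$ |

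**Effect estimation.** For a general treatment, set $J=1$ and use the smoothed version of the OHRF score,
$$\psi(\theta)=(T-\widehat\ell^\top W)\,\phi_\delta\{Y-\widehat\nu^\top W-\theta(T-\widehat\ell^\top W)\}. \tag{5}$$
For a placebo and $J$ active doses, use
$$\psi(\theta)=\widehat\omega\,\phi_\delta(Y-\widehat\beta^\top W-\theta T),\qquad 
\widehat\omega=\sum_{j=0}^J\frac{c_jI(T=t_j)}{\max\{\widehat\ell^{(j)\top}W,\,1/K\}}, \tag{6}$$
where $K$ is the constant in the assumptions below. In both cases, put
$$\widehat\theta\in\arg\min_{|\theta|\le K}|\mathbb A_{2,r}\psi(\theta)|,\qquad r=n^{-a_J},\qquad \delta=\delta_0r^{-1/(2J+q)}. \tag{7}$$

## 3 Theoretical Properties

Fix $q\in(0,2]$, $b\ge0$, and a constant $K$ above a threshold that depends only on the doses.

**Assumption 1.** The density of $X$ is at least $1/K$ on $[0,1]^d$. Given $X$, we have $E(WW^\top\mid X)\succeq I/K$, and $u^\top W$ has sub-Gaussian norm at most $K$ for every unit vector $u$.

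**Assumption 2.** The functions $\theta_0,\ell_0,\nu_0$ are bounded by $K$ and are $K$-Lipschitz in Euclidean norm. At every point, $\ell_0$ and $\nu_0$ each have at most $k$ nonzero entries.

**Assumption 3.** Given $(X,W)$, the variables $\epsilon,\eta,\xi$ are mutually independent and satisfy the following conditions.

- The error $\epsilon$ is symmetric about zero, with $q$-th absolute moment at most $K$.
- The residual $\eta$ is centered, with variance at least $1/K$ and sub-Gaussian norm at most $K$.
- The individual effect $\xi$ is centered, and $|\xi|\le b$.

**Assumption 4.** The treatment takes the values $0=t_0<\dots<t_J$, with
$$e_j(X,W):=P(T=t_j\mid X,W)=\ell^{(j)}(X)^\top W\ge1/K.$$
Each $\ell^{(j)}$ satisfies the conditions imposed on $\ell_0$ in Assumption 2.

Let $\mathcal P(b)$ be the class defined by Assumptions 1–3, and let $\mathcal P_J(b)$ be the subclass that also satisfies Assumption 4.

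**Remark.** As in Qiu et al., the error laws may depend arbitrarily on the covariates. Our design is sub-Gaussian, whereas theirs has bounded coordinates and a restricted eigenvalue condition. The design in our lower bounds satisfies both sets of conditions.

We call $r_n$ the *minimax rate* if the following two statements hold for large $n$.

- For each $\alpha\in(0,1)$, some estimator has error at most $Cr_n$ with probability at least $1-\alpha$, throughout the class.
- Every estimator has error at least $cr_n$ with probability at least $1/4$, somewhere in the class.

Constants $c,C>0$ may depend on $q,d,K,b,\phi,\alpha$ and the doses. They do not depend on $n,p,k$ or $x$.

**Theorem 1 (Outcome regression).** *Let $b\ge0$, $m/n\to0$ and $k\le\sqrt p$, and let $p$ exceed an absolute constant. Among estimators based on $(Y_i,X_i,W_i)_{i\le n}$, the minimax rate for $\nu_0(x)$ in Euclidean norm over $\mathcal P(b)$ is*
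$$(k\log p/n)^{a_1}.$$
*The estimator $\widehat\nu$ attains it, with $\ell_1$ error at most $C\sqrt k$ times this rate.*

In terms of the local sample size $N\asymp nr^d$, the rate is $(m/N)^{\gamma_1}$. The $\ell_1$ error is thus at most $Ck(\log p/N)^{(3+\tau)/(7+\tau)}$. For $\tau\le1$, Theorem S.1(ii) of Qiu et al. gives $Ck(\log p/N)^{\tau/(1+\tau)}$, where $N=n/s$ and $s$ is their subsample size.

Their condition $\tau>1/3$ is what makes their exponent exceed $1/4$. By contrast, $\gamma_1>1/3$ even when $\epsilon$ has no mean. The lower bound holds at $b=0$, that is, without individual effects. It makes no claim about estimators of $\nu_0$ that also use $T$.

**Theorem 2 (Treatment effect).** *Let $b>0$, and allow all estimators.*

*(i) If $m\le\sqrt n$, the minimax rate for $\theta_0(x)$ over $\mathcal P(b)$ is $n^{-a_1}$. It is attained by (5) and (7).*

*(ii) If $J\ge1$ and $m\le n^{1/\max(J,2)}$, the minimax rate over $\mathcal P_J(b)$ is $n^{-a_J}$. It is attained by (6) and (7).*

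*The lower bounds hold for all $k\ge1$ and $p\ge3$, even when the doses are uniformly randomized and $\beta_0=0$ is known.*

At $q=2$, all these rates equal $n^{-1/(d+2)}$. For $q<2$ we have $a_1<a_2<\dots<a_\infty$. Individual effects of any fixed positive size therefore cost a power of $n$, and the power depends on the number of doses.

The lower bound makes the skewness of $\xi$ and the tails of $\epsilon$ vary together across values of the confounders. The next theorem removes this possibility.

**Theorem 3 (Trials without covariates).** *Let $0<q<2$, $b>0$ and $J\ge1$. Suppose that*
$$Y=\beta+(\theta+\xi)T+\epsilon,\qquad |\beta|,|\theta|\le K,$$
*where $T$ is uniform on $\{t_0,\dots,t_J\}$, the variables $T,\xi,\epsilon$ are independent, and $\xi,\epsilon$ are as in Assumption 3. The minimax rate for $\theta$ is*
$$\frac1{\sqrt n}\left(\frac{\log n}{\log\log n}\right)^{1-q/2}.$$

## 4 An Example with the Ordinary Huber Score

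The smoothing in Section 2.2 affects the exponent. Consider $Y=(\theta+\xi)T+\epsilon$, where $T$ is uniform on $\{-1,1\}$ and $T,\xi,\epsilon$ are independent. With known nuisances and equal weights, the OHRF estimating equation is
$$\sum_{i=1}^nT_i\,\phi^{\mathrm H}_\delta(Y_i-\theta T_i)=0,\qquad \phi^{\mathrm H}_\delta(u)=\max\{-\delta,\min(u,\delta)\}. \tag{8}$$

**Proposition 1.** *Let $b=1$ and $0<q<2$. For every $n$ and every nonrandom $\delta\ge1$, there are laws of $\xi$ and $\epsilon$ satisfying Assumption 3 under which, with probability at least $c$, every root of (8) has error at least $cn^{-q/(2+q)}$. Here $c>0$ depends only on $q$.*

The following table compares the exponents of $1/n$ when $d=0$.

| | Exponent | $q=1$ | $q=3/2$ | $q=2$ |
|---|---|---|---|---|
| Moment condition alone | $(q-1)/q$ | $0$ | $1/3$ | $1/2$ |
| Ordinary Huber score, at best | $q/(2+q)$ | $1/3$ | $3/7$ | $1/2$ |
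| General treatment, or one active dose | $(2+q)/(6+q)$ | $3/7$ | $7/15$ | $1/2$ |
| Two active doses | $(4+q)/(10+q)$ | $5/11$ | $11/23$ | $1/2$ |

## 5 Discussion

Symmetry of heavy-tailed noise remains useful after a skewed light-tailed term is added, and Theorems 1–3 measure how useful. Theorem 2 also bears on design. With a linear response and homoskedastic errors, one would use only the two extreme doses. In the present model with $q<2$, adding an intermediate dose improves the minimax exponent.

Our upper bounds use local averages and tuning based on $q$ and $k$. We have not proved them for forest weights or data-driven tuning. The rate beyond the sparsity ranges of Theorem 2 also remains open.

---

# Supplementary Material

Section S.1 builds the least favorable laws. Section S.2 proves Theorem 1. Section S.3 proves Theorems 2 and 3 and Proposition 1.

## S.1 Least Favorable Construction Details

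For the lower bounds in Theorems 1 and 2, let $X$ be uniform and $W_1=1$. Let $W_2,\dots,W_p$ be uniform on $[-\sqrt3,\sqrt3]$, with all these variables independent. This design satisfies Assumption 1.

**Lemma S.1 (Hidden labels).** *Let $L$ be a finitely valued label independent of $(X,W)$, and specify the law of $(Y,T)$ given $(X,W,L)$. Let $Q$ be the resulting law of $(Y,T,X,W)$. Then $Q^{\otimes n}$ is a total variation limit of mixtures of product laws, in each of which $L$ is replaced by a deterministic function of $W$.*

*Proof.* Divide the range of $W_p$ into $M$ equal cells, and assign an independent copy of $L$ to each cell. With probability at least $1-n^2/M$, the observations occupy distinct cells. Given any such covariates, their labels are independent copies of $L$. The total variation distance is therefore at most $n^2/M$. ∎

Consequently, it suffices to verify Assumption 3 given $(X,W,L)$, provided the coefficient functions and propensities do not depend on $L$. Testing bounds may then be computed with $L$ averaged out.

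We use the following notation.

- $\iota$ is the point mass at zero.
- $g$ is the uniform density on $[-\sigma,\sigma]$.
- $v$ is a $C^\infty$ probability density supported in $[-\sigma,\sigma]$.

Thus $v\le Cg$. Every derivative of $v$ integrates to zero, $\int yv'(y)\,dy=-1$, and $\int yv^{(i)}(y)\,dy=0$ for $i\ge2$. The Laplace density $w(y)=e^{-|y|/s}/(2s)$ of scale $s$ satisfies
$$s^2w''=w-\iota,\qquad |w'|=w/s, \tag{S.1}$$
where the first identity is distributional and the second holds almost everywhere.

**Lemma S.2 (Cancellation at all doses).** *Fix $\sigma>0$. For every $R\ge1$ there are a label $L$, symmetric laws $F_L$ with $q$-th absolute moment at most $2J$, and densities $G_{L,\mu}$ on $[-\sigma,\sigma]$ with mean $\mu$, defined for $|\mu|\le c_*R^{-2J-q}$, with the following property. Given $L$, draw $\Theta\sim G_{L,\mu}$ and $\epsilon\sim F_L$ independently, and let $Q_{\mu,t}$ be the marginal law of $t\Theta+\epsilon$. Then*
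$$\chi^2(Q_{\mu,t},Q_{0,t})\le C\mu^2R^{q-2}\qquad\text{for all }t\in\{t_0,\dots,t_J\}.$$

*Proof.*

**Step 1: Construction.** Let $L$ be uniform on $\{0,\dots,J\}$, and put $\pi=R^{-q}$. Under $F_j$, the error is zero with probability $1-\pi$. Otherwise it is a sum of $j$ independent Laplace variables of scale $R$. In particular, $F_0=\iota$. The $q$-th absolute moment is at most $\pi(2JR^2)^{q/2}\le2J$.

Let $A_0=1-J\pi/(J+1)$ be the marginal probability that $\epsilon=0$. Define $B_1,\dots,B_J$ by
$$\prod_{i=1}^J(1-z/t_i^2)=1+\sum_{j=1}^JB_jz^j.$$
Set $G_{L,\mu}=g-\mu v'+\mu h_L$, where
$$h_j=-\frac{J+1}{\pi}A_0B_j(-R^2)^jv^{(2j+1)}\quad(j\ge1),\qquad h_0=-(1-\pi)\sum_{j=1}^Jh_j.$$
Since $\|h_L\|_\infty\le CR^{2J+q}$, these functions are nonnegative when $c_*$ is small. They integrate to one and have mean $\mu$.

**Step 2: The convolution identity.** At $t=0$ the two laws agree. Fix an active dose $t$ and divide the observation by $t$. Let $w$ be the Laplace density of scale $R/t$. The marginal law of $\epsilon/t$ is
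$$\bar F=A_0\iota+\frac\pi{J+1}\sum_{j=1}^Jw^{*j}.$$
By the choice of $h_0$, the terms $h_L$ cancel on the atom at zero. Also, (S.1) gives
$$(-R^2)^j\,w^{*j}*v^{(2j+1)}=t^{2j}\,v'*(\iota-w)^{*j}.$$
The density of $\Theta+\epsilon/t$ is therefore
$$f_\mu=\bar F*g-\mu\,v'*\Big[\bar F+A_0\sum_{j=1}^JB_jt^{2j}(\iota-w)^{*j}\Big]. \tag{S.2}$$
The coefficient of $\iota$ in the bracket is $A_0\prod_i(1-t^2/t_i^2)=0$. The bracket is thus a linear combination of $w,\dots,w^{*J}$ with bounded coefficients.

**Step 3: The divergence.** By (S.1), $|v'*w^{*j}|\le CR^{-1}g*w^{*j}$. With $H=\sum_{j=1}^Jg*w^{*j}$, we obtain
$$|f_\mu-f_0|\le C|\mu|R^{-1}H,\qquad f_0\ge\frac{\pi H}{J+1}.$$
Since $\int H=J$, it follows that $\int(f_\mu-f_0)^2/f_0\le C\mu^2R^{-2}/\pi$. ∎

In Theorem 1, the shift $\nu_0(X)^\top W$ is occasionally much larger than $\|\nu_0(X)\|$. The next lemma covers all shifts, which avoids a logarithmic loss.

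**Lemma S.3 (All shifts).** *Let $R\ge1$ and $r=R^{-2-q}$. There are a label $L$, symmetric laws for $\epsilon$ given $L$ with $q$-th absolute moment bounded by an absolute constant, and laws $G_{L,\mu}$ for all $\mu\in\mathbb R$, with the following properties. Each $G_{L,\mu}$ has mean $\mu$, variance at least $1/6$, and support in $[\mu-2,\mu+2]$. If $\Theta\sim G_{L,\mu}$ is independent of $\epsilon$ given $L$, the marginal law $Q_\mu$ of $\Theta+\epsilon$ satisfies*
$$\mathrm{KL}(Q_\mu,Q_0)\le C\mu^2R^{q-2}(1+|\mu|/r)^{4/q}.$$

*Proof.* Take $\sigma=1$. For $0\le i\le\lfloor\log_2R\rfloor$, put
$$R_i=2^{-i}R,\qquad \pi_i=R_i^{-q},\qquad \varpi_i=4^{-i-1},\qquad s_i=\varpi_i\pi_i.$$
Let $w_i$ be the Laplace density of scale $R_i$. Label $i$ has probability $\varpi_i$, and $F_i=(1-\pi_i)\iota+\pi_iw_i$. One further label $*$ has the remaining probability $\varpi_*\ge2/3$, and $F_*=\iota$. The average of these laws is $\bar F=A_0\iota+\sum_ls_lw_l$, where $A_0=1-\sum_ls_l$.

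Given $L$, let $\epsilon\sim F_L*N(0,1)$. Call level $i$ *admissible* for $\mu$ if $|\mu|\le c_*r2^{iq}$. Note that $s_i/R_i^2=r2^{iq}/4\le1$.

**Step 1: Some level is admissible.** Take the smallest admissible $i$, so that $16^i\le C(1+|\mu|/r)^{4/q}$. Define
$$h_i=-A_0R_i^2v'''/s_i,\qquad h_*=-\varpi_i(1-\pi_i)h_i/\varpi_*,$$
and let all other $h_L$ vanish. For small $c_*$, the density $G_{L,\mu}=g-\mu v'+\mu h_L$ is at least $1/4$ on $[-1,1]$. It therefore has the required mean, variance and support.

Before the Gaussian variable is added, the calculation leading to (S.2) gives
$$f_\mu-f_0=-\mu\,v'*\Big(A_0w_i+\sum_ls_lw_l\Big),\qquad f_0\ge\sum_ls_l\,g*w_l.$$
By (S.1) and the Cauchy–Schwarz inequality,
$$\chi^2(f_\mu,f_0)\le C\mu^2\Big(\frac1{s_iR_i^2}+\sum_l\frac{s_l}{R_l^2}\Big)\le C\mu^2(16^iR^{q-2}+R^{-2}).$$
The claim follows from $\mathrm{KL}\le\chi^2$ and the data processing inequality.

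**Step 2: No level is admissible.** Then $|\mu|/r\ge cR^q$, so $R^{2-q}\le C(|\mu|/r)^{4/q}$. Take $G_{L,\mu}=g(\cdot-\mu)$. The Gaussian component and data processing give $\mathrm{KL}(Q_\mu,Q_0)\le\mu^2/2$, which suffices. ∎

## S.2 Theoretical Results for the Nuisance Estimators

### S.2.1 Properties of the smoothed score and the local Lasso

**Lemma S.4.** *Let $\epsilon$ be symmetric with $E|\epsilon|^q\le K$, and let $\delta^q\ge2K\geq1$. For each fixed $J\ge1$,*
$$\Big|E\phi_\delta(\epsilon+u)-\sum_{j=0}^{J-1}\kappa_ju^{2j+1}\Big|\le C\delta^{-2J-q}(1+|u|)^{2J+3}, \tag{S.3}$$
*where $\kappa_0\in[1/2,1]$ and $|\kappa_j|\le C\delta^{-2j-q}$ for $j\ge1$. Moreover, for $s\ge2$,*
$$E|\phi_\delta(\epsilon+u)|^s\le2^s\{K(2\delta)^{s-q}+|u|^s\}. \tag{S.4}$$

*Proof.* The function $\Phi(u)=E\phi_\delta(\epsilon+u)$ is smooth and odd, and $1\ge\Phi'(0)\ge P(|\epsilon|\le\delta)\ge1/2$. For $i\ge2$, the derivative $\phi_\delta^{(i)}$ vanishes on $[-\delta,\delta]$. Markov's inequality therefore gives
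$$|\Phi^{(i)}(u)|\le C\delta^{1-i}P(|\epsilon+u|\ge\delta)\le C\delta^{1-i-q}(1+|u|)^2.$$
Taylor's theorem proves (S.3). Inequality (S.4) follows from $|\phi_\delta(\epsilon+u)|\le\min(|\epsilon|,2\delta)+|u|$. ∎

**Lemma S.5.** *Suppose that $Z=v_0(X)^\top V+\epsilon+\zeta$, and that the following hold with fixed constants.*

- *The pair $(X,V)$ satisfies Assumption 1, and $v_0$ is Lipschitz and $2k$-sparse.*
- *Given $(X,V)$, the error $\epsilon$ is symmetric with bounded $q$-th absolute moment, $\zeta$ is centered, and the two are independent.*
- *Given $X$, the variable $\zeta$ is sub-Gaussian.*

*Consider either (A) $r=(m/n)^{a_1}$ and $\delta=\delta_0r^{-1/(2+q)}$, or (B) $\zeta=0$, $r=(m/n)^{a_\infty}$ and $\delta=\delta_0$. If $m/n$ is small enough, then with probability at least $1-\alpha$ the estimator (4) satisfies*
$$\|\widehat v-v_0(x)\|\le Cr,\qquad \|\widehat v-v_0(x)\|_1\le C\sqrt k\,r.$$

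*Proof.* In both cases $nr^d\ge mr^{-2}$. By Chebyshev's inequality, the local sample size satisfies $N\ge cnr^d$ with probability at least $1-\alpha/3$. Condition on the $X_i$ and work on this event. The tuning gives
$$\delta^{2-q}m/N\le Cr^2,\qquad \delta^qm/N\le C. \tag{S.5}$$
All sums below run over the local sample. Put $\widetilde Z_i=Z_i-v_0(x)^\top V_i$.

**Step 1: The gradient.** Let $\Gamma=N^{-1}\sum_i\phi_\delta(\widetilde Z_i)V_i$. Because $\phi_\delta$ is 1-Lipschitz, replacing $\widetilde Z_i$ by $\epsilon_i+\zeta_i$ changes $u^\top E\Gamma$ by at most $Cr$ for every unit vector $u$. After this replacement, $|u^\top E\Gamma|\le C\delta^{-2-q}\le Cr$ in case (A), by (S.3) with $J=1$. In case (B) it vanishes by symmetry. Hence $\|E\Gamma\|\le Cr$.

By (S.4) and sub-Gaussianity, $E|\phi_\delta(\widetilde Z_i)V_{ij}|^s\le s!\,C^s\delta^{s-q}$ for all integers $s\ge2$. Bernstein's inequality, a union bound and (S.5) give, with probability at least $1-\alpha/3$,
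$$\|\Gamma-E\Gamma\|_\infty\le C\Big\{\sqrt{\delta^{2-q}\log p/N}+\delta\log p/N\Big\}\le Cr/\sqrt k.$$
For large $C_0$, we thus have $\|E\Gamma\|\le\lambda\sqrt k$ and $\|\Gamma-E\Gamma\|_\infty\le\lambda/2$.

**Step 2: The cone condition.** Let $\Delta=\widehat v-v_0(x)$, let $S$ be the support of $v_0(x)$, and define
$$D(\Delta)=N^{-1}\sum_i\{\phi_\delta(\widetilde Z_i)-\phi_\delta(\widetilde Z_i-\Delta^\top V_i)\}\Delta^\top V_i\ge0.$$
The subgradient condition for (4) yields
$$D(\Delta)\le\Gamma^\top\Delta-\lambda\|\Delta\|_1+2\lambda\|\Delta_S\|_1\le4\lambda\sqrt k\|\Delta\|-\tfrac\lambda2\|\Delta\|_1. \tag{S.6}$$
In particular, $\|\Delta\|_1\le8\sqrt k\|\Delta\|$.

**Step 3: Restricted curvature.** For unit vectors $u$ with $\|u\|_1\le8\sqrt k$, let
$$H(u)=N^{-1}\sum_iI(|\widetilde Z_i|\le\delta/2)\min\{(u^\top V_i)^2,1\}.$$
The score is monotone and is the identity on $[-\delta,\delta]$. Thus, for $\delta\ge2$ and $t>0$, we have $D(tu)\ge t\min(t,1)H(u)$.

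The Paley–Zygmund inequality gives $E\min\{(u^\top V_i)^2,1\}\ge3c'$, for a constant $c'>0$ that depends only on the design constants. For large $\delta_0$ we have $P(|\widetilde Z_i|>\delta/2)\le c'$, so $EH(u)\ge2c'$. Symmetrization and contraction give, with independent random signs $\varsigma_i$,
$$E\sup_u|H(u)-EH(u)|\le C\sqrt k\,E\Big\|N^{-1}\sum_i\varsigma_iV_i\Big\|_\infty\le C\sqrt{m/N}\le Cr.$$
For small $r$, Markov's inequality gives $\inf_uH(u)\ge c'$ with probability at least $1-\alpha/3$. Combining this with (S.6) yields $c'\min(\|\Delta\|,1)\le4C_0r$. Both claims follow when $r$ is small. ∎

The lemma covers all the nuisance estimators of Section 2.3.

- For $\widehat\nu$, use case (A) and equation (2).
- For $\widehat\ell$ and $\widehat\ell^{(j)}$, use case (A) with $\epsilon=0$ and $q=2$, where $a_1=a_\infty$.
- For $\widehat\beta$, use case (B). Here $\beta_0=\nu_0-\theta_0\ell_0$ is Lipschitz and $2k$-sparse, the error $I(T=0)\epsilon$ is conditionally symmetric, and Assumption 4 gives $E(VV^\top\mid X)\succeq I/K^2$.

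### S.2.2 Proof of Theorem 1

Lemma S.5 gives the upper bound. It suffices to prove the lower bound in $\mathcal P(0)$.

**Step 1: A sparse packing.** Form $k$ disjoint blocks of $M=\lfloor p/k\rfloor$ coordinates. Consider the $M^k$ unit vectors that have one entry $k^{-1/2}$ in each block. At most $2^kM^{k/2}$ of them differ from a given one in fewer than $k/2$ blocks. Greedy selection gives a set $\mathcal Z$ with pairwise distances at least one and, for large $p$,
$$\log|\mathcal Z|\ge(k/2)\log(M/4)\ge m/8.$$

**Step 2: The alternatives.** Let $r=c'(m/n)^{a_1}$ and $R=r^{-1/(2+q)}$. For $z\in\mathcal Z$, set
$$\theta_0=1,\qquad \beta_0=0,\qquad \ell_0(x')=\nu_0(x')=(r-\|x'-x\|)_+\,z.$$
Draw $(\Theta,\epsilon)$ from Lemma S.3 with $\mu=\nu_0(X)^\top W$, and put $T=\Theta$ and $Y=T+\epsilon$. Assumptions 1–3 hold given $L$, with $\xi=0$.

**Step 3: Fano's inequality.** We have $|\mu|\le r|z^\top W|\,I(\|X-x\|\le r)$, and $z^\top W$ is sub-Gaussian. The KL divergence of the sample of $(Y,X,W)$ from its law at $\nu_0=0$ is therefore at most
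$$Cnr^{d+2}R^{q-2}=Cnr^{1/a_1}=C(c')^{1/a_1}m.$$
For small $c'$ and large $p$, Fano's inequality shows that every rule for identifying $z$ has average error probability at least $1/2$. The targets $rz$ are $r$-separated. Lemma S.1 completes the proof. ∎

## S.3 Proofs for Treatment Effect Estimation

### S.3.1 Proof of Theorem 2

Steps 1–4 prove the upper bounds, and Step 5 proves the lower bounds.

**Step 1: Conditioning.** Let $r$ and $\delta$ be as in (7), and put $\bar r=r^{1-1/\max(J,2)}$. By Lemma S.5 and the restriction on $m$, every nuisance estimator in the relevant score has error at most $C\bar r$, with probability as close to one as desired. Likewise, the local sample size in $\mathcal D_2$ satisfies $N\ge cnr^d$.

Condition on $\mathcal D_1$ and on the modifiers in $\mathcal D_2$, and work on these events. The tuning gives
$$\delta^{2-q}/N\le Cr^2,\qquad \delta^{-2J-q}\le r,\qquad \bar r^2\le r,\qquad \delta^{-2-q}\bar r\le r\ \text{ if }J\ge2. \tag{S.7}$$
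The last inequality uses $(2+q)/(2J+q)\ge1/J$.

We apply Lemma S.4 given $(X,W)$, so the $\kappa_j$ are functions of $(X,W)$. Steps 2 and 3 show that each local observation satisfies
$$E\psi_i(\theta)=S_i\{\theta_0(x)-\theta\}+O(r)\quad\text{uniformly in }|\theta|\le K, \tag{S.8}$$
where $S_i\in[c,C]$ does not depend on $\theta$.

**Step 2: The mean of score (5).** Put
$$B=\{\ell_0(X)-\widehat\ell\}^\top W,\qquad A=\{\nu_0(X)-\widehat\nu\}^\top W-\theta B.$$
Both have sub-Gaussian norm at most $C\bar r$. The score equals $(\eta+B)\phi_\delta(\epsilon+U)$, where $U=\{\theta_0(X)-\theta\}\eta+\xi T+A$. By (S.3) and Assumption 3,
$$E\psi(\theta)=\{\theta_0(X)-\theta\}E(\kappa_0\eta^2)+E(\kappa_0AB)+O(\delta^{-2-q}).$$
Now (S.8) follows from (S.7) and $|\theta_0(X)-\theta_0(x)|\le Kr$.

**Step 3: The mean of score (6).** Put
$$\omega=\sum_j\frac{c_jI(T=t_j)}{e_j(X,W)},\qquad U_0=\{\theta_0(X)-\theta+\xi\}T,\qquad A=\{\beta_0(X)-\widehat\beta\}^\top W.$$
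The score equals $\widehat\omega\,\phi_\delta(\epsilon+U_0+A)$. The variables $\omega,\widehat\omega,U_0$ are bounded. The variables $A$ and $\widehat\omega-\omega$ have sub-Gaussian norm at most $C\bar r$.

By (3) and the conditional independence of $\xi$ and $T$,
$$E(\omega\mid X,W)=0,\qquad E(\omega T\mid X,W)=1,\qquad E(\omega U_0^{2j+1}\mid X,W)=0\quad(1\le j<J).$$
The linear term of (S.3) therefore contributes
$$\{\theta_0(X)-\theta\}E(\kappa_0\widehat\omega T)+E\{\kappa_0(\widehat\omega-\omega)A\}.$$
Here $E(\kappa_0\widehat\omega T)=E\kappa_0+O(\bar r)$ lies in $[1/4,2]$ for large $n$, and the second summand is $O(\bar r^2)$.

Each term with $1\le j<J$ contributes
$$E\big[\kappa_j\{\widehat\omega(U_0+A)^{2j+1}-\omega U_0^{2j+1}\}\big]=O(\delta^{-2-q}\bar r).$$
The remainder contributes $O(\delta^{-2J-q})$. By (S.7), this proves (S.8).

**Step 4: Error control.** Let $\Psi=\mathbb A_{2,r}\psi$. For both scores, (S.4) gives $E\psi(\theta)^2\le C\delta^{2-q}$, and $|\phi_\delta'|\le1$ gives $E\psi'(\theta)^2\le C$. Hence
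$$E\sup_{|\theta|\le K}|\Psi-E\Psi|\le E|\Psi(0)-E\Psi(0)|+\int_{-K}^KE|\Psi'(\theta)-E\Psi'(\theta)|\,d\theta\le Cr.$$
Let $\bar S\ge c$ be the local average of the $S_i$. By (S.8) and Markov's inequality, with probability as close to one as desired,
$$\sup_{|\theta|\le K}\big|\Psi(\theta)-\bar S\{\theta_0(x)-\theta\}\big|\le Cr.$$
Since $|\Psi(\widehat\theta)|\le|\Psi(\theta_0(x))|$, we conclude that $\bar S|\widehat\theta-\theta_0(x)|\le2Cr$.

**Step 5: The lower bound.** Let $T$ be uniform on the doses and independent of everything else, and let $\beta_0=0$. Since $W_1=1$, the vectors $\ell^{(j)},\ell_0,\nu_0$ are 1-sparse.

Now put $r=c'n^{-a_J}$, and compare $\theta_0=0$ with $\theta_0(x')=(r-\|x'-x\|)_+$. Apply Lemma S.2 with
$$\sigma=b/2,\qquad R=(c_*/r)^{1/(2J+q)},\qquad \mu=\theta_0(X).$$
Set $Y=\Theta T+\epsilon$ and $\xi=\Theta-\mu$. Assumptions 1–4 hold given $L$.

The KL divergence between the two samples is at most
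$$Cnr^{d+2}R^{q-2}\le Cnr^{1/a_J}=C(c')^{1/a_J}.$$
For small $c'$ this is at most $1/8$. By Pinsker's inequality, every test then has average error probability at least $3/8$. The two targets differ by $r$, so Lemma S.1 proves the lower bound in (ii). The bound in (i) follows from $\mathcal P_1(b)\subset\mathcal P(b)$ with $t_1=1$. ∎

### S.3.2 Proof of Theorem 3

We use M. Riesz's interpolation formula (Zygmund, 1959, Chapter X). Every trigonometric polynomial $F$ of degree at most $M$ satisfies
$$F'(0)=\sum_{l=1}^{2M}(-1)^{l+1}\lambda_lF(\vartheta_l),\qquad \vartheta_l=\frac{(2l-1)\pi}{2M},\qquad \lambda_l=\frac1{4M\sin^2(\vartheta_l/2)}. \tag{S.9}$$

**Step 1: The estimator.** Within one arm, $Y=Z+\epsilon$, where $Z$ is independent of $\epsilon$ and $|Z|\le\Lambda$ for a known constant $\Lambda$. It suffices to estimate $EZ$ from $N\asymp n$ observations. Indeed, the values of $EZ$ in arms $t_1$ and $0$ differ by $t_1\theta$, and both arms have size of order $n$ with probability tending to one.

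Let $s_0=\min\{(4K)^{-1/q},(2\Lambda)^{-1}\}$. Since $1-\cos y\le2|y|^q$, we have $\varphi_\epsilon(s):=E\cos(s\epsilon)\ge1/2$ for $|s|\le s_0$. Let $M$ be the least integer with $M!\ge N$, so that $M\asymp\log N/\log\log N$. Put $s_l=s_0\sin\vartheta_l$.

For a law $G$ on $[-\Lambda,\Lambda]$, define
$$\widehat H_G(s)=\frac1N\sum_i\int\sin\{s(Y_i-z)\}\,dG(z),\qquad H_G(s)=E\int\sin\{s(Z-z)\}\,dG(z).$$
Let $\widehat G$ minimize $\sum_l\lambda_l|\widehat H_G(s_l)|$. A minimizer exists by weak compactness. We estimate $EZ$ by the mean of $\widehat G$, so the estimation error is $|H_{\widehat G}'(0)|$.

**Step 2: The upper bound.** Let $D(s)$ be the absolute error of the empirical characteristic function of $Y$. Simultaneously for all $G$, we have $|\widehat H_G-\varphi_\epsilon H_G|\le D$. Moreover,
$$ED(s)^2\le N^{-1}E|e^{\mathrm isY}-1|^2\le C|s|^q/N.$$
The function $H_G$ vanishes when $G$ is the law of $Z$. The minimizing property therefore gives
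$$\sum_l\lambda_l|H_{\widehat G}(s_l)|\le4\sum_l\lambda_lD(s_l).$$

For $l\le M$, we have $\lambda_l\le M/(2l-1)^2$ and $|s_l|\le Cl/M$. The remaining indices are symmetric to these. Since $q<2$, it follows that
$$\sum_l\lambda_l\le CM,\qquad \sum_l\lambda_l|s_l|^{q/2}\le CM^{1-q/2}.$$
The degree-$M$ Taylor polynomial $P$ of $H_{\widehat G}$ has error at most $1/(M+1)!$ on $[-s_0,s_0]$. Applying (S.9) to $P(s_0\sin\vartheta)$ gives
$$s_0E|H_{\widehat G}'(0)|\le4\sum_l\lambda_lED(s_l)+C/M!\le CM^{1-q/2}/\sqrt N.$$
Markov's inequality proves the upper bound.

**Step 3: An entire noise density.** For the lower bound, redefine
$$M=\Big\lfloor\frac{\log n}{8\log\log n}\Big\rfloor,\qquad R=\tfrac12e^{-16t_J}M,\qquad \sigma=\tfrac12\min(b,1).$$
For large $n$ we have $1\le R\le M$.

Let $z(y)$ be the density proportional to $\sum_{j=-1}^1\operatorname{sinc}^4(y-j)$, where $\operatorname{sinc}y=\sin y/y$. It is even and entire, and $z(y)\asymp(1+|y|)^{-4}$ on the real line. The bound $|\operatorname{sinc}\zeta|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$ implies that $|z(y-\zeta)|\le Ce^{8|\zeta|}z(y)$ for real $y$ and complex $\zeta$.

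Let $w$ be the Laplace density of scale $R$. Give $\epsilon$ the density
$$f=z*\{(1-R^{-q})\iota+R^{-q}w\}.$$
This density is symmetric, and its $q$-th absolute moment is bounded by an absolute constant. It is entire and inherits the bound
$$|f(y-\zeta)|\le Ce^{8|\zeta|}f(y). \tag{S.10}$$

**Step 4: Bounded effects that imitate a wide perturbation.** Let $u_1,\dots,u_M$ be equally spaced from $-\sigma$ to $\sigma$, with Lagrange basis polynomials $L_1,\dots,L_M$. Define
$$V(u)=R^{-2}\operatorname{sign}(u)I(|u|\le R),\qquad \varsigma_l=\int L_l(u)V(u)\,du.$$
Interpolation is exact for affine functions, so $\sum_l\varsigma_l=0$ and $\sum_l\varsigma_lu_l=1$. Also, $|\varsigma_l|\le2(M^2/\sigma)^M\le n^{1/4+o(1)}$.

For large $n$ and $|\mu|\le R/\sqrt n$, the formula
$$P(\Theta=u_l)=1/M+\mu\varsigma_l$$
therefore defines a law with mean $\mu$. Take $\beta=0$, $\theta=\mu$ and $\xi=\Theta-\mu$, so that $|\xi|\le b$.

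**Step 5: The divergence.** The placebo arm does not depend on $\mu$. At an active dose $t$, the outcome density is
$$h_\mu(y)=h_0(y)+\mu\sum_l\varsigma_lf(y-tu_l),$$
and $h_0\ge cf$ by (S.10).

Apply Cauchy's estimate to $u\mapsto f(y-tu)$ on circles of radius $M$. By (S.10), its $M$-th derivative on $[-R,R]$ is at most $CM!\,M^{-M}e^{16t_JM}f(y)$ in absolute value. The Lagrange remainder formula then gives, for $|u|\le R$,
$$\Big|f(y-tu)-\sum_lL_l(u)f(y-tu_l)\Big|\le C(2R)^MM^{-M}e^{16t_JM}f(y)=Cf(y).$$
Integrate this against $|V|$, which has total mass $2/R$. With $V_t(y)=V(y/t)/t$, we obtain
$$|h_\mu-h_0|\le|\mu|\,\{|f*V_t|+CR^{-1}f\}.$$
Both $|V_t|$ and $|V_t*w|$ are at most $CR^{-1}w$. Hence $|f*V_t|\le CR^{-1}z*w$. Since $f\ge R^{-q}z*w$, it follows that
$$\chi^2(h_\mu,h_0)\le C\mu^2R^{q-2}.$$
Choose $\mu=c'R^{1-q/2}/\sqrt n$ with $c'$ small. The KL divergence between the two samples is then at most $1/8$, and Pinsker's inequality completes the proof. ∎

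### S.3.3 Proof of Proposition 1

Let
$$S=n^{-1}\sum_i\phi_\delta^{\mathrm H}(\xi_i+T_i\epsilon_i).$$
The score is odd and 1-Lipschitz, so every root of (8) has error at least $|S|$. The variable $T\epsilon$ has the law of $\epsilon$. Put $\delta_*=n^{1/(2+q)}$.

**Case 1: $1\le\delta\le\delta_*$.** Let $\xi$ equal $1$ with probability $1/3$, and $-1/2$ otherwise. Let $\epsilon$ equal each of $\pm(\delta+1/2)$ with probability $(2\delta)^{-q}/2$, and zero otherwise. Direct calculation gives
$$ES=(2\delta)^{-q}/12\ge cn^{-q/(2+q)}.$$
The event $\epsilon=0$ shows that each summand has variance at least $(1-2^{-q})/2$.

**Case 2: $\delta>\delta_*$.** Let $\xi=0$. Let $\epsilon$ equal each of $\pm\delta_*$ with probability $\delta_*^{-q}/2$, and zero otherwise. Each summand has variance $\delta_*^{2-q}\ge1$, and $ES^2=n^{-2q/(2+q)}$.

In both cases, the summands are bounded by $\delta_*\le\sqrt n$ and have variance $V\ge c$. Thus
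$$E(S-ES)^4\le3V^2/n^2+4\delta_*^2V/n^3\le CV^2/n^2,$$
which implies $ES^4\le C(ES^2)^2$. Since $ES^2\ge cn^{-2q/(2+q)}$, the Paley–Zygmund inequality applied to $S^2$ proves the claim. ∎
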